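\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\MINRES}{\textsc{Minres}\xspace}
\newcommand{\MINARES}{\textsc{MinAres}\xspace}
\newcommand{\LSQR}{\textsc{Lsqr}\xspace}
\newcommand{\LSMR}{\textsc{Lsmr}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rL}{\mathrm{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{\MINRES and \MINARES Together Are\\ Nearly Instance Optimal in Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

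\begin{document}
\maketitle

\begin{abstract}
We study, in exact arithmetic, how many matrix-vector products are needed to solve $Ax \approx b$ to a given least-squares backward error.
Let $A$ be symmetric, possibly indefinite or singular.
Run \MINRES and \MINARES on one Lanczos process, and suppose that they need $m$ products before one of two classical stopping tests holds with tolerance $\sqrt5\,\epsilon$.
Consider any algorithm that guarantees backward error $\epsilon$ for all symmetric matrices of norm at most $\sqrt5\norm{A}$.
We prove that, on a padded and rotated copy of the same problem, it needs at least $m-1$ products if it is deterministic, and at least $(m-1)/2$ with probability $1/2$ if it is randomized.
The same holds for \LSQR and \LSMR on rectangular problems.
We also prove that the better of the \LSQR and \LSMR iterates has a backward error within a factor $\sqrt5$ of the smallest in their Krylov subspace.
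Finally, we disprove the conjecture that the backward error of \LSMR decreases monotonically, and show that it never exceeds an earlier value by more than a factor $(1+\sqrt5)/2$.
\end{abstract}

\section{Introduction}

Let $A$ be a real matrix that is available only through products $Av$ and $A^Tu$, and let $b \ne 0$.
A solver is often not told which of the following problems it has been given:
\begin{alignat}{2}
\label{eq:consistent}
&\text{A consistent system:} &&\quad Ax=b,\\
\label{eq:ls}
&\text{An inconsistent least-squares problem:} &&\quad \min \norm{Ax-b}.
\end{alignat}
The backward error $\mu(x)$ measures accuracy in both cases.
It is the size of the smallest change to the data for which $x$ is an exact least-squares solution.
With $r=b-Ax$, it is at most $\norm{r}/\norm{x}$ and at most $\norm{A^Tr}/\norm{r}$, and the usual stopping rules test these two ratios.

For general $A$, \LSQR \cite{ps82} minimizes the numerator of the first ratio and \LSMR \cite{fs11} minimizes the numerator of the second.
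For symmetric $A$, \MINRES \cite{ps75} plays the first role.
Montoison, Orban, and Saunders \cite{mos} introduced \MINARES to play the second, and they regard it as the last missing member of the Lanczos family.
We ask whether that view can be made a theorem.
Could a third method, a sharper stopping rule, or a different use of the products finish earlier on some problem?

Our main result (Theorem~\ref{thm:main}) says that little can be gained on any problem.
If the pair \MINRES--\MINARES is allowed a tolerance larger by a factor $\sqrt5$, a deterministic solver saves at most one product, and a randomized solver saves at most about half of them.
The competing solver must be correct for all symmetric matrices up to a given norm.
Its cost is measured on a copy of the problem that is rotated and padded with a block on which $b$ has no component.
Nothing is assumed about the inertia, rank, or spectrum of $A$, or about $b$.
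Guarantees that hold problem by problem are called instance optimal \cite{fln}.
The result carries over to the pair \LSQR--\LSMR (Corollary~\ref{cor:rect}).
It fails for \MINRES alone and for \MINARES alone (Section~\ref{sec:examples}).

The classical optimality theory for Krylov methods treats deterministic algorithms and criteria such as $\norm{r}\le\epsilon\norm{b}$ \cite{ny,chou,nem}.
Lower bounds for randomized algorithms are more recent.
They give the worst case over a class of matrices, defined for instance by a condition number \cite{dem,shamir} or by a sector containing the spectrum \cite{cemmu}; the last work includes backward errors.
We borrow the adversary argument of \cite{ny}, and the reduction to block Krylov data with matching moments of Chewi et al.\ \cite{chewi}.
Methods that minimize $\norm{r}/\norm{x}$ over a Krylov subspace are given in \cite{kas,dnr}.
For~\eqref{eq:ls} that ratio tends to zero only if $\norm{x}\to\infty$.
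The new ingredient here is Theorem~\ref{thm:null}, which shows that the two ordinary iterates already do as well, up to a constant.

For \LSQR and \LSMR we can also compare with vectors whose accuracy could not be verified.
Hallman and Gu \cite{hg} minimized a quantity related to $\mu$ over the Krylov subspace, and in experiments gained only slightly on the better of the two methods.
Theorem~\ref{thm:subspace} shows that no vector in the subspace gains more than a factor $\sqrt5$.
Following the experiments in \cite{fs11}, it was conjectured in \cite{fong} that $\mu$ and its Karlson--Wald\'en estimate decrease monotonically for \LSMR.
Theorem~\ref{thm:counter} refutes both statements, and Theorem~\ref{thm:golden} proves the first up to a factor $1.62$.

All proofs are in Appendix~\ref{app}.

\subsection{Notation}
Arithmetic is exact, and $\norm{\cdot}$ is the Euclidean or spectral norm.
We write $\K_k(A,b)=\Span\{b,\dots,A^{k-1}b\}$, with $\K_0=\{0\}$, and $H=A^TA$.
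A vector $x$ has residuals $r=b-Ax$ and $s=A^Tr$, which inherit its subscripts and superscripts.
For symmetric $A$, the \MINRES and \MINARES iterates $x_k^\rM$ and $x_k^\rA$ minimize $\norm{r}$ and $\norm{s}$ over $\K_k(A,b)$.
For any $A$, the \LSQR and \LSMR iterates $x_k^\rQ$ and $x_k^\rL$ minimize $\norm{r}$ and $\norm{s}$ over $\K_k(H,A^Tb)$.

\section{Backward errors}

Fix a weight $\chi\ge0$ and define
\[
\mu(x)=\min\bigl\{\norm{[E\ \ f]}_F : x \text{ solves } \min_y\norm{(A+E)y-(b+\chi f)}\bigr\}.
\]
When $\chi=0$, only $A$ is perturbed.
The matrix $E$ need not be symmetric.
Let
\[
N(x)=\norm{x}^2+\chi^2,\qquad
\omega_1(x)=\frac{\norm{r}}{\sqrt{N(x)}},\qquad
\omega_2(x)=\frac{\norm{s}}{\norm{r}},
\]
with $\omega_1=\infty$ if $N=0$ and $\omega_2=0$ if $r=0$.
For $N>0$, the formula of Wald\'en, Karlson, and Sun \cite{wks} reads
\begin{align}
\label{eq:wks}
\mu^2&=\omega_1^2+\min\bigl\{0,\ \lambda_{\min}(AA^T-rr^T\!/N)\bigr\}\\
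\label{eq:wks2}
&=\min\Bigl\{\omega_1^2,\ \min_{\norm{y}=1}\Bigl(\norm{A^Ty}^2+\frac{\norm{r}^2-(y^Tr)^2}{N}\Bigr)\Bigr\}.
\end{align}
For $N=0$ we have $\mu=\omega_2$.
It follows that $\mu\le\min\{\omega_1,\omega_2\}$, and that
\begin{equation}
\label{eq:floor}
\mu(x)\ge\min\{\omega_1(x),\sigma_{\min}(A)\}\qquad\text{if $A$ is square.}
\end{equation}
For $r\ne0$, the Karlson--Wald\'en estimate \cite{kw} is given by
\[
\nu(x)^2=s^T\bigl(N(x)H+\norm{r}^2I\bigr)^{-1}s .
\]
It satisfies $\nu\le\mu$ \cite{gjt}.
In particular, $\nu\le\mu\le\omega_2$ shows that $\mu$ is continuous in $(x,\chi)$ even where $N=0$.

For $\xi>0$, define
\[
\Phi(x)=s^T(H+\xi I)^{-1}s,\qquad \Psi(x)=r^T(AA^T+\xi I)^{-1}r,
\qquad\text{so that}\quad \norm{r}^2=\Phi+\xi\Psi .
\]
Part (a) of the next lemma is the secular equation for~\eqref{eq:wks}; compare \cite{gjt}.

\begin{lemma}
\label{lem:secular}
Let $N(x)>0$.
\begin{itemize}
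\item[(a)] If $\mu<\omega_1$ and $\xi=\omega_1^2-\mu^2$, then $\Psi=N$ and $\Phi=\mu^2N$.
\item[(b)] For every $\xi>0$, $\ \mu^2\min\{N,\Psi\}\le\Phi$.
\end{itemize}
\end{lemma}

\section{Stopping rules}

\subsection{Symmetric systems}
Let $A$ be symmetric.
After $m\ge1$ products, the Lanczos process provides $x_m^\rM$, $x_{m-1}^\rA$, and the number
\begin{equation}
\label{eq:eta}
\eta_m=\min\bigl\{\omega_1(x_m^\rM),\ \omega_2(x_{m-1}^\rA)\bigr\}.
\end{equation}
Both iterates have short recurrences, and they share the Lanczos vectors and the QR factorization of the tridiagonal matrix \cite{mos}.
Given $\epsilon>0$, the \emph{pair} stops after
\[
m(\epsilon)=\min\{m\ge1:\eta_m\le\epsilon\}
\]
products and returns the iterate that attains the minimum in~\eqref{eq:eta}.
That iterate satisfies $\mu\le\epsilon$.

Neither method minimizes the ratio on which it is tested.
An approximate null vector in $\K_m(A,b)$ could make either denominator large at little cost.
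The following result shows that no such vector appears before one of the tests notices it.

\begin{theorem}
\label{thm:null}
Let $A$ be symmetric and $\eta_m>0$.
Then $\dim\K_{m+1}(A,b)=m+1$, and every $z\in\K_m(A,b)$ satisfies
\begin{equation}
\label{eq:null}
\norm{z}\le\left(\frac{\norm{x_m^\rM}}{\norm{r_m^\rM}}+\frac{\norm{r_{m-1}^\rA}}{\norm{Ar_{m-1}^\rA}}\right)\norm{Az}\le\frac{2}{\eta_m}\norm{Az}
\qquad\text{and}\qquad
\omega_1(z)\ge\frac{\eta_m}{\sqrt5}.
\end{equation}
\end{theorem}

This also supports the use of \MINARES for null vectors proposed in \cite{mos}.
Whenever the second term attains the minimum in~\eqref{eq:eta}, the residual $r^\rA_{m-1}$ minimizes $\norm{Az}/\norm{z}$ over $\K_m(A,b)$ up to a factor $2$.

\subsection{Rectangular systems}
For general $A$, the Golub--Kahan process provides
\[
\hat\eta_m=\min\bigl\{\omega_1(x^\rQ_{\lfloor m/2\rfloor}),\ \omega_2(x^\rL_{\lfloor (m-1)/2\rfloor})\bigr\}
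\]
after a total of $m$ products with $A$ and $A^T$.
The pair \LSQR--\LSMR stops after $\hat m(\epsilon)=\min\{m\ge1:\hat\eta_m\le\epsilon\}$ products, and again returns a vector with $\mu\le\epsilon$.

\section{Lower bounds}

\subsection{Solvers and enlargements}
A \emph{solver} receives $b$ and the dimensions of the matrix.
It requests products of the matrix or its transpose with vectors of its choice, and then returns a vector $x$.
Its decisions are measurable functions of what it has seen and, if it is randomized, of an independent random seed.
It is an \emph{$\epsilon$-solver} for a class of matrices if, for every matrix in the class and every right-hand side, $\mu(x)\le\epsilon$ with probability at least $2/3$.
Our classes contain matrices of all sizes.

A solver can guess the solution of one fixed problem and check it with two products.
A lower bound for an individual problem must therefore allow the problem to be disguised.
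An \emph{enlargement} of $(A,b)$ is a problem
\[
\left(P\bmat{A&0\\0&C}Q^T,\ \ P\bmat{b\\0}\right),
\qquad P,Q\text{ orthogonal},\quad \norm{C}\le\norm{A}.
\]
It is \emph{symmetric} if $A$ and $C$ are symmetric and $P=Q$.
The numbers $\hat\eta_m$ are the same for all enlargements, and the numbers $\eta_m$ are the same for all symmetric enlargements.

\subsection{Optimality of the two pairs}
As long as $\eta_m$ is large, the Lanczos data could have come from a matrix with no small singular values.

\begin{lemma}
\label{lem:twin}
Let $A$ be symmetric and $\eta_m>0$.
After replacing $(A,b)$ by $(\diag(A,\norm{A}I),(b,0))$ with a sufficiently large identity block, there is a symmetric $\tilde A$ of the same order such that
\[
\tilde A^ib=A^ib\quad(0\le i\le m),\qquad
\sigma_{\min}(\tilde A)\ge\eta_m/\sqrt5,\qquad
\norm{\tilde A}\le\sqrt5\norm{A}.
\]
\end{lemma}

By~\eqref{eq:floor} and~\eqref{eq:null}, every vector of $\K_m(A,b)$ has backward error at least $\eta_m/\sqrt5$ for the problem $(\tilde A,b)$.
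Our main result extends this obstruction to arbitrary solvers.

\begin{theorem}
\label{thm:main}
Let $A$ be symmetric, $b\ne0$, $\chi\ge0$, $\epsilon>0$, and $m=m(\sqrt5\,\epsilon)$.
Consider any $\epsilon$-solver for the symmetric matrices of norm at most $\sqrt5\norm{A}$.
\begin{itemize}
\item[(a)] If it is deterministic, there is a symmetric enlargement of $(A,b)$ on which it uses at least $m-1$ products.
\item[(b)] If it is randomized, there is a symmetric enlargement of $(A,b)$ on which it uses at least $(m-1)/2$ products with probability at least $1/2$.
\end{itemize}
On every symmetric enlargement, the pair \MINRES--\MINARES reaches $\mu\le\sqrt5\,\epsilon$ with $m$ products.
\end{theorem}

\begin{corollary}
\label{cor:rect}
Let $A$ be any real matrix, $b\ne0$, $\chi\ge0$, $\epsilon>0$, and $m=\hat m(\sqrt5\,\epsilon)$.
Then (a) and (b) hold for every $\epsilon$-solver for the matrices of norm at most $\sqrt5\norm{A}$, with enlargements in place of symmetric enlargements.
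\end{corollary}

The norm restriction lets us treat relative tolerances.
A solver that always achieves a backward error of at most $\delta$ times the norm of its matrix is covered with $\epsilon=\sqrt5\,\delta\norm{A}$.
It is then compared with the pair at tolerance $5\delta\norm{A}$.

The results have two limitations.
They do not cover solvers that rely on further promises, such as positive definiteness.
Also, if $\eta_m$ stagnates between $\epsilon$ and $\sqrt5\,\epsilon$, then $m(\epsilon)$ may be much larger than $m(\sqrt5\,\epsilon)$.

\section{\LSQR and \LSMR}

\subsection{The smallest backward error in the subspace}
Theorem~\ref{thm:main} concerns accuracy that a solver can guarantee.
A Krylov subspace may also contain vectors that are accurate although the available products do not show it.
In the Golub--Kahan subspaces, even those vectors gain only a constant factor.

\begin{theorem}
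\label{thm:subspace}
For any real $A$, $b\ne0$, $\chi\ge0$, $k\ge1$, and $j\in\{k-1,k\}$,
\begin{equation}
\label{eq:subspace}
\min\bigl\{\mu(x_k^\rQ),\ \omega_2(x_j^\rL)\bigr\}\le\sqrt5\inf_{x\in\K_k(H,A^Tb)}\mu(x).
\end{equation}
In particular, $\min\{\mu(x_k^\rQ),\mu(x_k^\rL)\}$ obeys the same bound.
\end{theorem}

Fong and Saunders \cite{fs11} observed that $\omega_2$ is often close to $\mu$ for \LSMR.
Taking $x=x_k^\rL$ in~\eqref{eq:subspace} gives a reason.
If $\mu(x_k^\rQ)>\sqrt5\,\mu(x_k^\rL)$, then $\mu(x_k^\rL)\le\omega_2(x_k^\rL)\le\sqrt5\,\mu(x_k^\rL)$.

\subsection{Monotonicity}
For \LSMR, $\norm{r_k}$, $\norm{s_k}$, and $\norm{x_k}$ are monotonic \cite{fs11,fs12}.
The backward error is not.

\begin{theorem}
\label{thm:counter}
Let $\chi=0$, $A=\diag(1,4,\sigma)$, and $b=(4,\ 1/4,\ \sqrt{240}/\sigma^3)$.
For all sufficiently large $\sigma$,
\[
\nu(x_1^\rL)\le\mu(x_1^\rL)<1.001<1.012<\nu(x_2^\rL)\le\mu(x_2^\rL).
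\]
The same holds for the inconsistent problem obtained by appending a zero row to $A$ and a sufficiently small nonzero entry to $b$.
\end{theorem}

Such increases cannot accumulate.

\begin{theorem}
\label{thm:golden}
For any real $A$, $b\ne0$, $\chi\ge0$, and $0\le j\le k$,
\[
\mu(x_k^\rL)\le\frac{1+\sqrt5}{2}\,\mu(x_j^\rL).
\]
\end{theorem}

\section{Examples}
\label{sec:examples}

In this section $\chi=0$.
The first two examples show that Theorem~\ref{thm:main} needs both methods, even if $\mu$ could be evaluated for free and the constants were enlarged.

\paragraph{\MINARES alone.}
Fix $p$, let $A=\diag(t^2,1,2,\dots,p)$ and $b=(1,t^3,\dots,t^3)$, and let $t\downarrow0$.
The vector $b/t^2$ has a residual of norm $O(t)$.
Hence $\norm{r_1^\rM}=O(t)$, $\norm{x_1^\rM}\sim t^{-2}$, and $\eta_1=O(t^3)$.

For $k\le p$, write $r_k^\rA=q(A)b$ with $q(0)=1$ and $\deg q\le k$.
Because $\norm{Ar_k^\rA}\le\norm{Ab}=O(t^2)$, the values $q(1),\dots,q(p)$ are $O(1/t)$, and so are the coefficients of $q$.
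Thus $\norm{r_k^\rA}\to1$ and $\norm{x_k^\rA}=O(1/t)$, and~\eqref{eq:floor} gives $\mu(x_k^\rA)\ge t^2$.
For $p$ iterations, \MINARES stays an unbounded factor above what the pair achieves with one product.

\paragraph{\MINRES alone.}
Let $T$ be the tridiagonal matrix of order $2p$ with zero diagonal and unit off-diagonals.
Take $A=\diag(0,T)$ and $b=(\rho,T^{-1}e_1)$.
Because $T$ exchanges even and odd coordinates, $x_k^\rM=x^\rQ_{\lfloor k/2\rfloor}$ for $k<2p$, independently of $\rho$.

On the odd coordinates, $T^2$ is tridiagonal with unit off-diagonals and with all leading minors equal to $1$.
The vectors $s_0^\rQ,\dots,s_{p-1}^\rQ$ are the conjugate gradient residuals for this matrix and $e_1$, so they are orthonormal.
Averaging the first $j+1$ of them gives $\norm{s_{2j}^\rA}\le(j+1)^{-1/2}$, and hence $\rho\,\eta_{2j+1}\le(j+1)^{-1/2}$ for $j<p$.
In contrast, $\rho\,\mu(x_k^\rM)\ge\rho\,\nu(x_k^\rM)\to1$ as $\rho\to\infty$, for every $k<2p$.

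\paragraph{Theorem~\ref{thm:subspace} has no Lanczos analogue.}
Let $A=\diag(t^3,1,t^{-2})$ and $b=(1,t^2,t^5)$.
As $t\downarrow0$, we have $x_1^\rM\sim b/t$ and $x_1^\rA\sim2t^2b$.
The second component of the residual gives $\mu\ge\nu\ge(1-o(1))t^2$ for both.
However, $y=e_1$ in~\eqref{eq:wks2} gives $\mu(b)\le\sqrt2\,t^3$.

\paragraph{The constant in~\eqref{eq:subspace}.}
Let $A=\diag(1,\sigma)$, $b=(1,1/\sigma)$, $k=1$, and $j=0$.
As $\sigma\to\infty$, both $\omega_2(0)$ and $\nu(x_1^\rQ)$ tend to $\sqrt2$, while $\omega_2(A^Tb/\sigma^2)=1$.
So $\sqrt5$ cannot be replaced by a number below $\sqrt2$.

\section{Summary}

Run together, \MINRES and \MINARES are nearly optimal on each symmetric problem, among solvers that know only a bound on the norm of the matrix.
After a factor $\sqrt5$ in the tolerance, and up to enlargement of the problem, other deterministic solvers can save one product and randomized solvers about half.
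The same is true of \LSQR and \LSMR for general matrices, and those two methods also come within $\sqrt5$ of the best vector in their subspace.
The backward error of \LSMR can increase, but by a factor of at most $(1+\sqrt5)/2$.
We have not determined the best constants or the effect of rounding errors.

\appendix
\section{Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:secular}]
For $\xi>0$, the number $-\xi$ is an eigenvalue of $AA^T-rr^T\!/N$ if and only if $\Psi=N$.
In that case $\omega_1^2-\xi=\Phi/N$.
With~\eqref{eq:wks}, this proves (a), and it proves (b) when $\Psi=N$.

If $\Psi>N$, increase $\xi$ until $\Psi=N$; this does not increase $\Phi$.
If $0<\Psi<N$, replace $N$ by $\Psi$ in~\eqref{eq:wks2}; this does not decrease the right side, which is then at most $\Phi/\Psi$.
The case $\Psi=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Write $\K_j=\K_j(A,b)$, $x=x_m^\rM$, and $r=r_m^\rM$.
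By assumption, $r\ne0$ and $Ar_{m-1}^\rA\ne0$.

Suppose that $\K_m$ is invariant under $A$.
Because $r\ne0$, it contains a null vector $z=q(A)b\ne0$ with $\deg q<m$.
From $z^Tz=q(0)z^Tb$ we get $q(0)\ne0$.
Then $z/q(0)$ is the residual of a vector in $\K_{m-1}$, so $Ar^\rA_{m-1}=0$, a contradiction.
Thus $\dim\K_{m+1}=m+1$.

Every $y\in\K_{m+1}$ is therefore uniquely of the form
\[
y=\pi(y)\,b+ALy,\qquad \pi(y)\in\R,\quad Ly\in\K_m .
\]
We regard $L$ as an operator on $\K_{m+1}$.
It maps $\K_{j+1}$ into $\K_j$, so it is nilpotent.
Let $u=r/\norm{r}^2$.
Because $r\perp A\K_m$ and $r^Tb=\norm{r}^2$, we have $\pi(y)=u^Ty$.
The symmetry of $A$ gives
\[
y'^TLy-y^TLy'=\pi(y')\,b^TLy-\pi(y)\,b^TLy'\qquad(y,y'\in\K_{m+1}).
\]
Hence $L-L^T=ug^T-gu^T$, where $g$ is the component of $L^Tb$ orthogonal to $u$.
As for Volterra operators \cite{gk}, the skew part determines the Frobenius norm, because $\tr L^2=0$:
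\[
2\norm{L}_F^2=\norm{L-L^T}_F^2=2\norm{u}^2\norm{g}^2 .
\]
So $\norm{L}\le\norm{g}/\norm{r}$.

The orthogonal complement of $u$ in $\K_{m+1}$ is $A\K_m$.
For $z\in\K_m$ we have $LAz=z$, and so
\[
g^TAz=b^Tz=(Ax+r)^Tz=x^TAz+\pi(z)\norm{r}^2 .
\]
If $\pi(z)\ne0$, then $z/\pi(z)$ is the residual of a vector in $\K_{m-1}$.
Thus $|\pi(z)|\,\norm{Ar_{m-1}^\rA}\le\norm{Az}$ in all cases, and
\[
\norm{g}\le\norm{x}+\norm{r}^2/\norm{Ar_{m-1}^\rA}.
\]
The bounds on $\norm{z}$ follow from $\norm{z}\le\norm{L}\,\norm{Az}$ and $\norm{r}\le\norm{r_{m-1}^\rA}$.

Finally, $\norm{b-Az}^2=\norm{r}^2+\norm{A(z-x)}^2$, so
\[
\sqrt{N(z)}\le\sqrt{N(x)}+\norm{z-x}\le\frac{\norm{r}+2\norm{A(z-x)}}{\eta_m}\le\frac{\sqrt5}{\eta_m}\norm{b-Az}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
Let $t=\eta_m/\sqrt5$, $K=\sqrt5\norm{A}$, and $F=[-K,-t]\cup[t,K]$.
Since $\eta_m\le\norm{A}$, we have $\norm{A}\in F$.
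We claim that
\begin{equation}
\label{eq:positive}
b^Tf(A)b\ge0\quad\text{for every polynomial $f$ with $\deg f\le2m$ and $f\ge0$ on $F$.}
\end{equation}

We use a standard representation of such polynomials \cite{kms}, and recall its proof.
Let $f\ne0$.
Its zeros interior to $F$ have even multiplicity, and it has an even number of zeros in $[-t,t]$.
So $f$ is a product of sums of squares, of factors $a\pm\lambda$ with $a\ge K$, and of factors $(\lambda-a)(\lambda-a')$ with $|a|,|a'|\le t$.
We have $a\pm\lambda=(a-K)+(K\pm\lambda)$.
Also, $(\lambda-a)(\lambda-a')$ is a convex combination of $(\lambda-t)^2$, $(\lambda+t)^2$, and $\lambda^2-t^2$.
Expand the product, and in the terms of odd degree use $2K(K\pm\lambda)=(K\pm\lambda)^2+(K^2-\lambda^2)$.
This writes $f$ as a sum of terms $wq^2$ of degree at most $2m$, with
\[
w\in\{1,\ \ K^2-\lambda^2,\ \ \lambda^2-t^2,\ \ (K^2-\lambda^2)(\lambda^2-t^2)\}.
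\]

Let $z=q(A)b$.
For the first two choices of $w$, clearly $z^Tw(A)z\ge0$.
For the last two, $z\in\K_m(A,b)$, so $\norm{Az}\ge\eta_m\norm{z}/2\ge t\norm{z}$ by Theorem~\ref{thm:null}.
This settles the third choice.
For the fourth,
\[
z^Tw(A)z\ge(K^2-\norm{A}^2)\norm{Az}^2-K^2t^2\norm{z}^2=\norm{A}^2\bigl(4\norm{Az}^2-\eta_m^2\norm{z}^2\bigr)\ge0 .
\]
This proves~\eqref{eq:positive}.

The convex cone generated by the points $(1,\lambda,\dots,\lambda^{2m})$, $\lambda\in F$, is closed, because they form a compact set with first coordinate $1$.
By~\eqref{eq:positive} and the separation theorem, the cone contains $(b^TA^ib)_{i=0}^{2m}$.
Hence there are a diagonal matrix $B$ with diagonal entries in $F$ and a vector $c$ such that $c^TB^ic=b^TA^ib$ for $i\le2m$.

Pad $A$ and $B$ to a common order with blocks $\norm{A}I$, and pad $b$ and $c$ with zeros.
The families $(B^ic)_{i\le m}$ and $(A^ib)_{i\le m}$ have the same Gram matrix, so an orthogonal $U$ maps the first to the second.
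Take $\tilde A=UBU^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion holds by definition of $m$.
For (a) and (b), let $p=m-1$; we may assume $p\ge1$.
Then $t:=\eta_p/\sqrt5>\epsilon$.
Apply Lemma~\ref{lem:twin} at step $p$, and keep the name $(A,b)$ for the padded problem.
For a diagonal $C$ with diagonal entries in $[\norm{A}/2,\norm{A}]$, let
\[
D=\diag(A,C),\qquad\tilde D=\diag(\tilde A,C),\qquad\bar b=(b,0).
\]
Since $t\le\norm{A}/2$, we have $\sigma_{\min}(\tilde D)\ge t$.
Also $\norm{\tilde D}\le\sqrt5\norm{A}$, so the solver's guarantee applies to every rotation of $\tilde D$.
The matrices $D$ and $\tilde D$ agree on
\[
\mathcal V=\{(y,z): y\in\K_p(A,b),\ z\text{ arbitrary}\}.
\]
By Theorem~\ref{thm:null} and $\norm{Cz}\ge t\norm{z}$,
\begin{equation}
\label{eq:bad}
\norm{\bar b-\tilde Dv}\ge t\sqrt{N(v)}\qquad(v\in\mathcal V).
\end{equation}

\smallskip
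\emph{Part (a).}
Take $C=\norm{A}I_p$.
Let $v_1,\dots,v_{p+1}$ be the Lanczos vectors of $(D,\bar b)$, and let $z_1,\dots,z_p$ be the last $p$ coordinate vectors.
We give the solver $\bar b$ and build an orthogonal $P$ as it runs, starting from $Pv_1=v_1$.

Before the $j$th query $q_j$, $j\le p$, the matrix $P$ has been fixed on $v_1,\dots,v_j,z_1,\dots,z_{j-1}$.
Choose the unit vector $Pz_j$ orthogonal to their images, so that
\[
q_j\in P\Span\{v_1,\dots,v_j,z_1,\dots,z_j\}.
\]
Then choose the unit vector $Pv_{j+1}$ orthogonal to all previous images.
These choices determine the answer $PDP^Tq_j$, and it equals $P\tilde DP^Tq_j$.

Suppose that the solver returns $x$ after fewer than $p$ products.
Treat $x$ as the next query and complete $P$, so that $P^Tx\in\mathcal V$.
The solver returns the same $x$ for $(P\tilde DP^T,\bar b)$.
There its backward error is at least $t>\epsilon$ by~\eqref{eq:floor} and~\eqref{eq:bad}, which is impossible.
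So the solver makes $p$ queries, and it does so on $(PDP^T,\bar b)$ for any completion of $P$.

\smallskip
\emph{Part (b).}
Let $k=\lfloor p/2\rfloor$, so that $2k\le p$ and $k+1\le p$.
Take $C=\diag(d_0I_J,\dots,d_pI_J)$ with fixed distinct $d_a\in[\norm{A}/2,\norm{A}]$, and let $J\to\infty$.
Let $O$ be Haar distributed among the orthogonal matrices that fix $\bar b$.
We run the solver on $(O^TDO,\bar b)$ or on $(O^T\tilde DO,\bar b)$.
Let $\mathcal E$ be the event that it stops after at most $k$ products.

\emph{Step 1: the solver sees only a Gram matrix.}
This step follows \cite{chewi}.
We describe it for $D$.
Let $\mathcal S$ be the span of $\bar b$ and of the queries and answers so far.
Given the past and the restriction of $O$ to $\mathcal S$, the matrix $O$ is uniform among the orthogonal matrices with that restriction.
We may therefore sample $O$ as needed, from independent standard Gaussian vectors $g_j$ and $h_j$.

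If the query $q_j$ has a component orthogonal to $\mathcal S$, let $O$ send its direction to that of the projection of $g_j$ on $(O\mathcal S)^\perp$, and enlarge $\mathcal S$.
If $DOq_j$ then has a component orthogonal to $O\mathcal S$, let $O^T$ send its direction to that of the projection of $h_j$ on $\mathcal S^\perp$, and enlarge $\mathcal S$ again.
On $\mathcal E$, treat the output as one more query that is not answered.

By induction, $Oq_j$ is a combination of the vectors $D^i\bar b$ and $D^ig_l$ with $i<j$ and $l\le j$.
The construction uses $D$ and the $g_l$ only through inner products of such vectors and of their images under $D$.
Let $G=[g_1\ \cdots\ g_{k+1}]$.
Whether $\mathcal E$ occurs is thus a function of the seed, the $h_j$, and
\[
\Gamma(D)=\bigl(\bar b^TD^i\bar b,\ \ G^TD^i\bar b,\ \ G^TD^iG\bigr)_{i=0}^{p},
\]
and it is the same function for $D$ and for $\tilde D$.

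\emph{Step 2: the two Gram matrices have nearly the same law.}
The first two groups of entries coincide, because $D^i\bar b=\tilde D^i\bar b$ for $i\le p$.
Split $G$ into row blocks $G',G_0,\dots,G_p$ conformally with $D$, and let $W_a=G_a^TG_a$.
Then
\[
G^TD^iG=G'^TA^iG'+\sum_{a=0}^pd_a^{\,i}\,W_a .
\]
The Vandermonde matrix of the $d_a$ is invertible.
So there are symmetric matrices $\Delta_a$, depending on $G'$ but not on $J$, with
\[
G'^T(\tilde A^i-A^i)G'=\sum_{a=0}^pd_a^{\,i}\,\Delta_a\qquad(0\le i\le p).
\]
Thus $\Gamma(\tilde D)$ is obtained from $\Gamma(D)$ by replacing each $W_a$ by $W_a+\Delta_a$.

The $W_a$ are independent of each other and of $G'$.
Each has the Wishart density, proportional to $(\det W)^{(J-k-2)/2}e^{-\tr W/2}$.
For fixed $\Delta$, the logarithm of the ratio of this density at $W_a-\Delta$ and at $W_a$ is
\[
\tfrac12(J-k-2)\log\det(I-W_a^{-1}\Delta)+\tfrac12\tr\Delta .
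\]
It tends to $0$ in probability, because $W_a/J\to I$.
Hence the total variation distance between $W_a$ and $W_a+\Delta$ tends to $0$.
Conditioning on $G'$ and using dominated convergence, we get the same for $\Gamma(D)$ and $\Gamma(\tilde D)$.
By Step 1, $\Pr_D(\mathcal E)=\Pr_{\tilde D}(\mathcal E)+o(1)$.

\emph{Step 3: stopping early fails for $\tilde D$.}
On $\mathcal E$, Step 1 shows that the output $x$ satisfies
\[
Ox=(y,0)+\sum_{i=0}^k\tilde D^iGc_i=:(y+z',z),\qquad y\in\K_{k+1}(A,b),\quad c_i\in\R^{k+1}.
\]
We have $\norm{z'}^2\le\kappa(G')\sum_i\norm{c_i}^2$, with $\kappa(G')$ independent of $J$.
With probability tending to $1$, all $W_a\succeq(J/2)I$, and then
\[
\norm{z}^2\ge\frac J2\sum_{a=0}^p\Bigl\|\sum_{i=0}^kd_a^{\,i}c_i\Bigr\|^2\ge\kappa'J\sum_i\norm{c_i}^2
\]
for a constant $\kappa'>0$.
So $\norm{z'}\le\delta\norm{z}$, where $\delta$ does not depend on the $c_i$ and tends to $0$ in probability.

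Apply~\eqref{eq:bad} to $v=(y,z)$, and note that $\norm{z}\le\sqrt{N(v)}$.
This gives
\[
\omega_1(x)\ge\frac{t-\delta\norm{\tilde A}}{1+\delta}.
\]
By~\eqref{eq:floor}, $\mu(x)>\epsilon$ on $\mathcal E$, outside an event of probability $o(1)$.
The solver's guarantee now gives $\Pr_{\tilde D}(\mathcal E)\le1/3+o(1)$.

By Step 2, $\Pr_D(\mathcal E)\le1/2$ for large $J$.
This is an average over $O$, so it holds for some fixed $O$.
Outside $\mathcal E$, the solver uses at least $k+1\ge p/2$ products.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
Consider the symmetric problem
\[
\mathbf A=\bmat{0&A\\A^T&0},\qquad\mathbf b=\bmat{b\\0}.
\]
We have $\norm{\mathbf A}=\norm{A}$ and
\[
\K_j(\mathbf A,\mathbf b)=\K_{\lceil j/2\rceil}(AA^T,b)\times\K_{\lfloor j/2\rfloor}(H,A^Tb).
\]
The vector $(y,x)$ has residual $(b-Ax,\,-A^Ty)$, whose image under $\mathbf A$ is $(-AA^Ty,\,A^T(b-Ax))$.
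Hence the $j$th \MINRES and \MINARES iterates are $(0,x^\rQ_{\lfloor j/2\rfloor})$ and $(0,x^\rL_{\lfloor j/2\rfloor})$.
So $\eta_j$ for $(\mathbf A,\mathbf b)$ equals $\hat\eta_j$ for $(A,b)$.

Apply Theorem~\ref{thm:main} to $(\mathbf A,\mathbf b)$.
The matrix $\mathbf A$ is a column permutation of $\diag(A,A^T)$, so each symmetric enlargement of $(\mathbf A,\mathbf b)$ is an enlargement of $(A,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
We may assume that the left side of~\eqref{eq:subspace} is positive.
Scaling $A$ and $b$ by the same factor, we make it equal to $1$.
Write $c=A^Tb$ and $\K_i=\K_i(H,c)$.
Since $s_k^\rQ\ne0$ lies in $\K_{k+1}$ and is orthogonal to $\K_k$, we have $\dim\K_{k+1}=k+1$.
Let
\[
N_\rQ=N(x_k^\rQ),\qquad R_\rQ=\norm{r_k^\rQ}^2,\qquad M=\norm{s_{k-1}^\rL}^2,\qquad\theta=\sqrt{M/N_\rQ}.
\]
From $\omega_1(x_k^\rQ)\ge1$ and $\norm{r_k^\rQ}\le\norm{r_j^\rL}\le\norm{s_j^\rL}\le\norm{s_{k-1}^\rL}$ we obtain
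\begin{equation}
\label{eq:chain}
N_\rQ\le R_\rQ\le M,\qquad\theta\ge1 .
\end{equation}

Let $V$ be an orthonormal basis of $\K_k$.
The matrix $T=V^THV$ has eigenvalues $0<\theta_1\le\dots\le\theta_k$.
Let $\gamma$ be the component of $V^Tc$ along the first eigenvector.
The polynomial $f(\lambda)=\prod_{i\ge2}(1-\lambda/\theta_i)$ gives
\[
\sqrt M\le\norm{f(H)c}=\norm{f(T)V^Tc}\le|\gamma|\le\theta_1\norm{T^{-1}V^Tc}=\theta_1\norm{x_k^\rQ}.
\]
Thus $T\succeq\theta I$.

Now let $x=x_k^\rQ-Vh$, so that $\norm{r}^2=R_\rQ+h^TTh$.
We must show that $\mu(x)^2\ge1/5$.
By continuity we may assume $N(x)>0$.
If $\mu(x)=\omega_1(x)$, it suffices to note that
\[
\sqrt{N(x)}\le\sqrt{N_\rQ}+\norm{h}\le\sqrt{R_\rQ}+\sqrt{h^TTh}\le\sqrt2\,\norm{r}.
\]
Otherwise take $\xi$ from Lemma~\ref{lem:secular}(a).
Then $\mu(x)^2=\Phi(x)/N(x)=\Phi(x)/\Psi(x)$.
Write $\Phi_\rQ$ and $\Psi_\rQ$ for the values at $x_k^\rQ$ with this $\xi$.

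Let $z=(T+\xi I)^{-1}Th$.
Because $V^Ts=Th$, the vector $s-(H+\xi I)Vz\in\K_{k+1}$ is orthogonal to $\K_k$.
Hence
\begin{equation}
\label{eq:split}
s=(H+\xi I)Vz+\phi\,s_k^\rQ
\end{equation}
for some scalar $\phi$, and
\[
\Phi(x)=S+\phi^2\Phi_\rQ,\qquad S:=z^T(T+\xi I)z=h^TT^2(T+\xi I)^{-1}h .
\]
Write $Vz=q(H)c$ with $\deg q<k$.
Comparing the coefficients of $c$ in~\eqref{eq:split} gives $1=\xi q(0)+\phi$.
The minimality of \LSMR gives $\norm{z}^2\ge q(0)^2M$.
With $T\succeq\theta I$, we conclude that
\begin{equation}
\label{eq:three}
(1-\phi)^2M\le\frac{\xi^2}{\theta+\xi}\,S,\qquad
\norm{h}^2\le\frac{\theta+\xi}{\theta^2}\,S,\qquad
h^TTh\le(1+\xi)S .
\end{equation}
By Lemma~\ref{lem:secular}(b), $\min\{N_\rQ,\Psi_\rQ\}\le\Phi_\rQ$.
There are two cases.

\emph{Case $N_\rQ\le\Psi_\rQ$.}
Here $N_\rQ\le\Phi_\rQ$ and $R_\rQ=\Phi_\rQ+\xi\Psi_\rQ\ge(1+\xi)N_\rQ$, so $\theta^2\ge1+\xi$.
By~\eqref{eq:three},
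\[
\sqrt{N(x)}\le|\phi|\sqrt{N_\rQ}+|1-\phi|\frac{\sqrt M}{\theta}+\norm{h}
\le|\phi|\sqrt{\Phi_\rQ}+\frac{\theta+2\xi}{\theta\sqrt{\theta+\xi}}\sqrt S .
\]
The square of the last coefficient is
\[
\frac{4\xi}{\theta^2}+\frac1{\theta+\xi}\le\frac{4\xi+1}{1+\xi}\le4 .
\]
The Cauchy--Schwarz inequality gives $N(x)\le5\Phi(x)$.

\emph{Case $\Psi_\rQ<N_\rQ$.}
Here $R_\rQ\le(1+\xi)\Phi_\rQ$.
By~\eqref{eq:chain} and~\eqref{eq:three},
\[
\sqrt{R_\rQ}\le|\phi|\sqrt{R_\rQ}+|1-\phi|\sqrt M\le|\phi|\sqrt{(1+\xi)\Phi_\rQ}+\frac{\xi\sqrt S}{\sqrt{1+\xi}} .
\]
Use $(\alpha+\beta)^2\le(1+\tau)\alpha^2+(1+1/\tau)\beta^2$ with $\tau=\xi/(1+\xi)$.
This gives $R_\rQ\le(1+2\xi)\phi^2\Phi_\rQ+2\xi S$.
Adding $h^TTh$, we obtain $\norm{r}^2\le(1+3\xi)\Phi(x)$, that is, $\Psi(x)\le3\Phi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We have $H=\diag(1,16,\sigma^2)$ and $c=A^Tb=(4,\,1,\,\sqrt{240}/\sigma^2)$.
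The first iterate is
\[
x_1^\rL=\frac{c^THc}{\norm{Hc}^2}\,c=\frac{32+240/\sigma^2}{512}\,c .
\]
As $\sigma\to\infty$, $x_1^\rL\to(4,1,0)/16$ and $r_1^\rL\to(15/4,0,0)$.
Taking $y=e_1$ in~\eqref{eq:wks2} gives $\limsup\mu(x_1^\rL)\le1$.

Write $s_2^\rL=q(H)c$ with $q(\lambda)=1-\alpha\lambda+\beta\lambda^2$.
We have $\norm{s_2^\rL}\le\norm{c}$.
The first two components then show that $\alpha$ and $\beta$ are bounded.
The third component is $\sqrt{240}\,(\sigma^{-2}-\alpha+\beta\sigma^2)$, so $\beta\to0$.

The function $F(\alpha)=16(1-\alpha)^2+(1-16\alpha)^2$ has the unique minimizer $2/17$.
Comparison with the polynomial $(1-2\lambda/17)(1-\lambda/\sigma^2)$ gives $\limsup F(\alpha)\le F(2/17)$, so $\alpha\to2/17$.
The third components of $r_2^\rL$ and $x_2^\rL$ are $O(1/\sigma)$.
Hence
\[
x_2^\rL\to\tfrac{2}{17}(4,1,0),\qquad r_2^\rL\to\tfrac{15}{17}(4,-\tfrac14,0).
\]
The first two terms of $\nu^2$ give
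\[
\liminf\nu(x_2^\rL)^2\ge\frac{57600}{58913}+\frac{3600}{75233}>1.025>1.012^2 .
\]

Appending a zero row to $A$ leaves the iterates unchanged, and both bounds depend continuously on the new entry of $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
We drop the superscript $\rL$.
Let $\ell$ be the first index with $s_\ell=0$.
We may assume $j<k\le\ell$ and, by continuity, $\chi>0$.

We first need a positivity argument like those in \cite{fs12,mos}.
The matrix $H$ is positive definite on the invariant subspace $\K_\ell(H,A^Tb)$, and its inverses below are taken there.
Because $s_i\perp H\K_i(H,A^Tb)$, the $s_i$ are $H$-conjugate.
For the same reason, the vectors $q_i=s_i-s_{i+1}$, $i<\ell$, are nonzero and mutually orthogonal.
Moreover, $q_i^THq_{i+1}=-s_{i+1}^THs_{i+1}\le0$, and $q_i^THq_l=0$ for $|i-l|>1$.

So in the basis $q_i/\norm{q_i}$, for $\xi\ge0$, the matrix $H+\xi I$ is positive definite with nonpositive off-diagonal entries.
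Its inverse is therefore entrywise nonnegative.
Now $s_i=\sum_{l\ge i}q_l$ and $x_i=H^{-1}\sum_{l<i}q_l$, and $\norm{r_i}^2$ differs from $s_i^TH^{-1}s_i$ by a constant.
With $h=x_k-x_j$, we get $x_j^Th\ge0$ and
\begin{equation}
\label{eq:mono}
\Phi(x_k)\le\Phi(x_j),\qquad\norm{r_k}\le\norm{r_j},\qquad N(x_k)\ge N(x_j)+\norm{h}^2 .
\end{equation}

Let $t=\mu(x_j)>0$ and $N=N(x_j)$.
If $t=\omega_1(x_j)$, then $\mu(x_k)\le\omega_1(x_k)\le t$.
Otherwise choose $\xi$ by Lemma~\ref{lem:secular}(a), so that $\Psi(x_j)=N$ and $\Phi(x_j)=t^2N$.
Define $\rho\ge0$ by $\Psi(x_k)=\rho^2N$, and let $\varphi=(1+\sqrt5)/2$.
If $\rho\ge1/\varphi$, then Lemma~\ref{lem:secular}(b) and~\eqref{eq:mono} give $\mu(x_k)\le\varphi t$.

If $\rho<1/\varphi$, two applications of the Cauchy--Schwarz inequality give
\[
\rho N\ge r_j^T(AA^T+\xi I)^{-1}r_k=N-h^T(H+\xi I)^{-1}s_j\ge N-\norm{h}\,t\sqrt{N/\xi}.
\]
Hence $\norm{h}^2\ge(1-\rho)^2\xi N/t^2$, and by~\eqref{eq:mono},
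\[
\mu(x_k)^2\le\frac{\Phi(x_k)+\xi\Psi(x_k)}{N(x_k)}
\le t^2\,\frac{t^2+\rho^2\xi}{t^2+(1-\rho)^2\xi}
\le t^2\max\Bigl\{1,\frac{\rho^2}{(1-\rho)^2}\Bigr\}\le\varphi^2t^2 .\qedhere
\]
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{cemmu} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem{chou} A.~W. Chou. On the optimality of Krylov information. \emph{J. Complexity}, 3:26--40, 1987.

\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{dnr} M.~Derezi\'nski, Y.~Nakatsukasa, and E.~Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075, 2026.

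\bibitem{fln} R.~Fagin, A.~Lotem, and M.~Naor. Optimal aggregation algorithms for middleware. \emph{J. Comput. System Sci.}, 66:614--656, 2003.

\bibitem{fong} D.~C.-L. Fong. \emph{Minimum-Residual Methods for Sparse Least-Squares Using Golub--Kahan Bidiagonalization}. PhD thesis, Stanford University, 2011.

\bibitem{fs11} D.~C.-L. Fong and M.~A. Saunders. LSMR: An iterative algorithm for sparse least-squares problems. \emph{SIAM J. Sci. Comput.}, 33:2950--2971, 2011.

\bibitem{fs12} D.~C.-L. Fong and M.~A. Saunders. CG versus MINRES: An empirical comparison. \emph{SQU J. Sci.}, 17:44--62, 2012.

\bibitem{gk} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.

\bibitem{gjt} S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin. On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear least squares problems. \emph{SIAM J. Matrix Anal. Appl.}, 33:822--836, 2012.

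\bibitem{hg} E.~Hallman and M.~Gu. LSMB: Minimizing the backward error for least-squares problems. \emph{SIAM J. Matrix Anal. Appl.}, 39:1295--1317, 2018.

\bibitem{kw} R.~Karlson and B.~Wald\'en. Estimation of optimal backward perturbation bounds for the linear least squares problem. \emph{BIT}, 37:862--869, 1997.

\bibitem{kas} E.~M. Kasenally. GMBACK: A generalised minimum backward error algorithm for nonsymmetric linear systems. \emph{SIAM J. Sci. Comput.}, 16:698--719, 1995.

\bibitem{kms} S.~Kuhlmann, M.~Marshall, and N.~Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. \emph{Adv. Geom.}, 5, 2005.

\bibitem{mos} A.~Montoison, D.~Orban, and M.~A. Saunders. MinAres: An iterative solver for symmetric linear systems. arXiv:2310.01757, 2023.

\bibitem{nem} A.~S. Nemirovsky. On optimality of Krylov's information when solving linear operator equations. \emph{J. Complexity}, 7:121--130, 1991.

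\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{ps75} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 12:617--629, 1975.

\bibitem{ps82} C.~C. Paige and M.~A. Saunders. LSQR: An algorithm for sparse linear equations and sparse least squares. \emph{ACM Trans. Math. Software}, 8:43--71, 1982.

\bibitem{shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem{wks} B.~Wald\'en, R.~Karlson, and J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. \emph{Numer. Linear Algebra Appl.}, 2:271--286, 1995.

\end{thebibliography}

\end{document}
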